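# A short proof of a corrected convergence theorem for a distributed adaptive observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burghi, O'Leary and Sepulchre introduced a distributed adaptive observer for biophysical neural networks, and stated that it converges exponentially under an averaged excitation condition. We give an elementary convergence proof, based on one energy identity, under a corrected form of that condition. The original statement follows, with its assumptions unchanged, whenever there are more parameters than outputs and the output injection gain is at least a quarter of the smallest forgetting rate. Some correction is unavoidable: in two counterexamples, the original assumptions hold along the observed trajectory and the estimation error is unbounded.

## I. Introduction

Adaptive observers can estimate the conductances of a neuronal circuit while its voltages are being recorded. The design of [2], which builds on [3], [4], uses a Recursive Least Squares (RLS) gain whose size is quadratic in the number of parameters. To lower this cost, Burghi, O'Leary and Sepulchre [1] keep only the diagonal blocks of the gain. A related decoupling of discrete-time RLS appears in [5] and is analysed in [6].

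The main result of [1], its Theorem 1, asserts exponential convergence of the block-diagonal observer. The only argument for it that we know is the one in [1], which uses contraction theory [7]. It linearizes a virtual system, differentiates a matrix square root, takes two Schur complements, and calls on two eigenvalue inequalities and two earlier lemmas.

This paper replaces that argument by a direct calculation, using only variation of constants and a scalar differential inequality. We do not prove [1, Theorem 1] in its printed generality, because in that generality it is false. We prove the following.

- The observer converges exponentially, in all dimensions and for all positive gains, under a corrected excitation condition (Theorem 1).
- The statement of [1] holds under two provisos: a certain eigenvalue keeps one sign, and the output injection gain is not too small (Corollary 1). The network and gains simulated in [1] satisfy both.
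- Neither proviso can be deleted (Theorem 2).

The ingredients of the convergence proof are classical. The change of error variable goes back at least to [3]. The energy is the metric of [1], evaluated on the actual errors and without its internal-state block. That a Lyapunov proof is possible for the non-distributed observer is noted in [2, footnote 3]. Lyapunov functions that decrease only on average are studied in [8]–[10]. Our contributions are the shorter argument, the corrected condition and the counterexamples.

Section II recalls the system class, and Section III states the results. Section IV applies them to neuronal networks, and Section V discusses their scope. The two theorems are proved in the Appendix.

*Notation:* The Euclidean norm is $|\cdot|$, and $\mathrm{col}$ stacks its arguments vertically. Symmetric matrices are ordered by $\preceq$, and their extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. For real $q$, we put $q_+=\max\{q,0\}$.

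## II. Background

The systems studied in [1] are

$$
\dot v=\Phi^{\mathsf T}(v,w,u)\,\theta+a(v,w,u),\qquad \dot w^j=g_j(v,w^j),\quad j=1,\dots,m. \tag{1}
$$

The output $v\in\mathbb R^{n_v}$ and the input $u$ are measured. The internal state $w=\mathrm{col}(w^1,\dots,w^m)$ and the constant parameter $\theta=\mathrm{col}(\theta^1,\dots,\theta^m)\in\mathbb R^{n_\theta}$ are unknown. The regressor $\Phi=\mathrm{col}(\Phi_1,\dots,\Phi_m)$ has blocks $\Phi_j(v,w^j,u)\in\mathbb R^{n_\theta^j\times n_v}$. The functions $\Phi_j$, $a$ and $g_j$ are $C^1$. We keep both standing assumptions of [1].

**Assumption 1.** The pair $(v(t),u(t))$ stays in a compact set $V\times U$ for $t\ge0$.

**Assumption 2.** Each equation $\dot w^j=g_j(v,w^j)$ has a compact convex set $W_j$ that is positively invariant for every signal $v$. Moreover, there are square matrices $\Theta_j(t)$ and constants $\underline\sigma,\overline\sigma,\lambda_j>0$ such that $\underline\sigma I\preceq\Theta_j^{\mathsf T}\Theta_j\preceq\overline\sigma I$ and

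$$
F_j+F_j^{\mathsf T}\preceq-\lambda_jI,\qquad F_j:=\big(\dot\Theta_j+\Theta_j\,\partial_{w^j}g_j(v,w^j)\big)\Theta_j^{-1},
$$

for all $v\in\mathbb R^{n_v}$, $w^j\in W_j$ and $t\ge0$.

As in [1], the true internal state evolves in $W:=\prod_jW_j$.

## III. Distributed adaptive observer

Fix positive gains $\gamma_0,\dots,\gamma_m$ and positive forgetting rates $\alpha_1,\dots,\alpha_m$. Put

$$
\Gamma=\mathrm{diag}\{\gamma_jI_{n_\theta^j}\},\qquad A=\mathrm{diag}\{\alpha_jI_{n_\theta^j}\},\qquad \underline\alpha=\min_j\alpha_j .
$$

With $\Psi=\mathrm{col}(\Psi_1,\dots,\Psi_m)$ and $\bar P=\mathrm{diag}\{P_1,\dots,P_m\}$, the observer of [1] is

$$
\begin{aligned}
\dot{\hat v}&=\Phi^{\mathsf T}(v,\hat w,u)\hat\theta+a(v,\hat w,u)+(\gamma_0I+\Psi^{\mathsf T}\bar P\Gamma\Psi)(v-\hat v),\\
\dot{\hat w}^j&=g_j(v,\hat w^j),\\
\dot{\hat\theta}&=\bar P\Gamma\Psi(v-\hat v),\\
\dot\Psi&=-\Gamma\Psi+\Phi(v,\hat w,u),\qquad \Psi(0)=0,\\
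\dot P_j&=\alpha_jP_j-\alpha_jP_j\Psi_j\Psi_j^{\mathsf T}P_j,\qquad P_j(0)\succ0 .
\end{aligned}\tag{2}
$$

In [1, (6a)] the factor $\gamma_j$ is printed outside the sum over $j$. We place it inside, as [1, (14)] does.

Let $D=\mathrm{diag}\{\Psi_j\Psi_j^{\mathsf T}\}$, and define

$$
Q=AD+\gamma_0\Psi\Psi^{\mathsf T}-\Gamma\Psi\Psi^{\mathsf T}-\Psi\Psi^{\mathsf T}\Gamma,\qquad q(t)=\lambda_{\max}(Q(t)).
$$

The excitation hypothesis of [1] is the following.

**Assumption 3.** There are constants $T,\delta_1,\dots,\delta_m,\beta>0$ such that, for all $t\ge0$:

(i) $\displaystyle\int_t^{t+T}\Psi_j\Psi_j^{\mathsf T}\,d\tau\succeq\delta_jI$ for each $j$;

(ii) $\displaystyle\frac1T\int_t^{t+T}q\,d\tau\le(\underline\alpha-\beta)\rho$, where $\rho:=\min_j\alpha_j\delta_je^{-2\alpha_jT}$.

**Remark 1.** In [1] this hypothesis is stated for all $v(t)$ and $u(t)$. We read it as a condition on the signals being observed, which is how the proof in [1] uses it. Demanding it of every possible signal would exclude the neuronal models of [1], since a voltage held at a reversal potential violates (i).

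Theorem 1 of [1] claims convergence under Assumptions 1–3. Our main result replaces (ii) by condition (3) below.

**Theorem 1.** *Let Assumptions 1, 2 and 3(i) hold, and suppose that*

$$
\bar q:=\sup_{t\ge0}\frac1T\int_t^{t+T}q_+\,d\tau<\kappa\rho_*,\qquad
\kappa:=\min\{\gamma_0,\underline\alpha\},\quad \rho_*:=\min_j\frac{\alpha_j\delta_j}{e^{\alpha_jT}-1}. \tag{3}
$$

*Then, for all $\hat v(0)\in\mathbb R^{n_v}$, $\hat w(0)\in W$ and $\hat\theta(0)\in\mathbb R^{n_\theta}$, the error $\mathrm{col}(v-\hat v,\,w-\hat w,\,\theta-\hat\theta)$ tends to zero exponentially.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *The same conclusion holds under Assumptions 1–3, provided that*

*(a) $q$ does not take both signs, which is automatic when $n_\theta>n_v$; and*

*(b) $\gamma_0\ge\underline\alpha/4$, or $\gamma_0\ge\gamma_j/2$ for some $j\ge1$.*

*Proof.* If $n_\theta>n_v$, then at each time some unit vector $x$ satisfies $\Psi^{\mathsf T}x=0$. Hence $q\ge x^{\mathsf T}ADx\ge0$, and (a) holds.

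Since $(e^y-2)^2\ge0$ and $e^y-1\ge y$, we have $4\rho\le\rho_*\le\delta_j/T$ for every $j$.

We claim that $\gamma_0\ge\underline\alpha/4$. Otherwise (b) gives a $j$ with $\gamma_j\le2\gamma_0$, and the $j$th diagonal block of $Q$ satisfies

$$
(\alpha_j+\gamma_0-2\gamma_j)\Psi_j\Psi_j^{\mathsf T}\succeq\tfrac14\underline\alpha\,\Psi_j\Psi_j^{\mathsf T}.
$$

By (i), $\int_0^Tq\ge\underline\alpha\delta_j/4\ge\underline\alpha\rho T$, which contradicts (ii).

Finally we check (3). If $q\le0$ throughout, then $\bar q=0$. If $q\ge0$ throughout, then (ii) gives $\bar q<\underline\alpha\rho\le\underline\alpha\rho_*/4\le\kappa\rho_*$. ∎

When $q\ge0$ and $\gamma_0\ge\underline\alpha$, the threshold in (3) is at least four times that of Assumption 3(ii). The next result shows that neither proviso can be removed from Corollary 1.

**Theorem 2.** *In each setting below there are a system (1), a smooth periodic input and admissible initial conditions for which Assumptions 1–3 hold and $\mathrm{col}(v-\hat v,\theta-\hat\theta)$ is unbounded.*

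1. *$m=2$, $n_\theta=n_v=4$, $(\alpha_1,\alpha_2)=(2,1)$, and $\gamma_0=\gamma_1=\gamma_2$ is any number greater than $2$. Here (b) holds.*
2. *$m=n_\theta=2$, $n_v=1$, $\alpha_1=\alpha_2=1$, $\gamma_0=1/10$, and $\gamma_1=\gamma_2$ is sufficiently large. Here (a) holds.*

*Proof.* See Appendix B. ∎

**Remark 2.** The two settings correspond to two steps at the end of the proof in [1]. The first step bounds $\lambda_{\max}(\bar P^{1/2}Q\bar P^{1/2})$ by $q/\rho$ using $\bar P\preceq\rho^{-1}I$. This can fail when $q<0$. The second concerns the function $\lambda_{\max}(N)$ of [1, (23)], a maximum of three terms. Its integral is bounded by the largest of the bounds on the three separate integrals, but the integral of a maximum can exceed the maximum of the integrals.

## IV. Application to biophysical neural networks

In the conductance-based networks of [1, Section IV], $v$ has one entry per neuron and $\theta$ has one entry per unknown maximal conductance. Proviso (a) therefore holds as soon as the unknown conductances outnumber the neurons. Proviso (b) involves only the designer's gains. It holds, in particular, for the tuning $\Gamma=\gamma_0I$ suggested in [1, Remark 4].

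**Example 1.** The pair of Hodgkin–Huxley neurons simulated in [1] has $n_v=2$ and $n_\theta=6$. Both gain sets used there have $\gamma_0=2$ and $\underline\alpha\le0.15$. For this network with constant conductances, Corollary 1 gives exponential convergence under Assumptions 1–3 alone. Whether a particular input satisfies Assumption 3 is a separate question, which we do not address.

## V. Discussion

The proof is short for two reasons. The internal state error decays by itself, so it can be treated as a vanishing input. The remaining errors obey a linear equation, so there is no need to linearize a virtual system.

Both changes in (3) reflect actual behaviour of the observer. A burst of excitation can make $\int q$ very negative while reducing the error only modestly, which is why (3) uses $q_+$. Error can also be stored in a variable that decays only at rate $\gamma_0$, which is why (3) involves $\gamma_0$.

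For $n_\theta>n_v$, our results place the best constant in the condition $\gamma_0\ge\underline\alpha/4$ between $1/10$ and $1/4$. We have not determined it. The counterexamples belong to the class (1), but they are not conductance-based models.

## Appendix

### A. Proof of Theorem 1

**Step 1: the auxiliary signals.** Put $y=\Theta_j(w^j-\hat w^j)$. Then $\dot y=\bar F_jy$, where $\bar F_j$ is the average of $F_j$ over the segment from $\hat w^j$ to $w^j$. This segment lies in $W_j$, so $\frac{d}{dt}|y|^2\le-\lambda_j|y|^2$. Thus $w-\hat w$ decays exponentially. So does

$$
d:=\big(\Phi(v,w,u)-\Phi(v,\hat w,u)\big)^{\mathsf T}\theta+a(v,w,u)-a(v,\hat w,u),
$$

because $\Phi$ and $a$ are Lipschitz on the compact set $V\times W\times U$. Also, $\Psi$ is bounded, being the output of a stable filter with bounded input.

The solution of $\dot R=A(D-R)$ with $R(0)=\bar P(0)^{-1}$ is block diagonal, with blocks

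$$
R_j(t)=e^{-\alpha_jt}R_j(0)+\alpha_j\int_0^te^{-\alpha_j(t-s)}\Psi_j\Psi_j^{\mathsf T}\,ds\succ0 .
$$

Their inverses solve the last equation of (2), so $\bar P=R^{-1}$ for all $t\ge0$. Cut the integral into windows of length $T$, starting from $t$. Assumption 3(i) gives

$$
R_j(t)\succeq\alpha_j\delta_j\sum_{i=1}^{\lfloor t/T\rfloor}e^{-i\alpha_jT}\,I,
$$

and the sum tends to $1/(e^{\alpha_jT}-1)$. By (3) we can fix $r$ with $\bar q/\kappa<r<\rho_*$. Then $R(t)\succeq rI$ from some time $t_0$ on.

**Step 2: the energy identity.** Let $\tilde v=v-\hat v$, $\tilde\theta=\theta-\hat\theta$ and $z=\tilde v-\Psi^{\mathsf T}\tilde\theta$. Subtracting (2) from (1) gives

$$
\dot{\tilde v}=(\dot\Psi+\Gamma\Psi)^{\mathsf T}\tilde\theta+\Psi^{\mathsf T}\dot{\tilde\theta}-\gamma_0\tilde v+d .
$$

Therefore

$$
\dot z=-\gamma_0\tilde v+\Psi^{\mathsf T}\Gamma\tilde\theta+d,\qquad R\dot{\tilde\theta}=-\Gamma\Psi\tilde v,\qquad \tilde v=z+\Psi^{\mathsf T}\tilde\theta . \tag{4}
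$$

This system is linear, so its solutions exist for all $t\ge0$. The energy $E=|z|^2+\tilde\theta^{\mathsf T}R\tilde\theta$ satisfies

$$
\dot E=-2\gamma_0z^{\mathsf T}\tilde v+2(z-\tilde v)^{\mathsf T}\Psi^{\mathsf T}\Gamma\tilde\theta+\tilde\theta^{\mathsf T}A(D-R)\tilde\theta+2z^{\mathsf T}d .
$$

Substituting $z-\tilde v=-\Psi^{\mathsf T}\tilde\theta$ and $-2z^{\mathsf T}\tilde v=|\Psi^{\mathsf T}\tilde\theta|^2-|z|^2-|\tilde v|^2$ yields

$$
\dot E=-\gamma_0\big(|z|^2+|\tilde v|^2\big)-\tilde\theta^{\mathsf T}(AR-Q)\tilde\theta+2z^{\mathsf T}d. \tag{5}
$$

**Step 3: integration.** Put $k(t)=\kappa-q_+(t)/r$ and $2c=\kappa-\bar q/r>0$. For $t\ge t_0$ we have $AR\succeq\kappa R$ and $Q\preceq q_+I\preceq(q_+/r)R$. Hence

$$
k\le\gamma_0,\qquad kR\preceq AR-Q,\qquad \int_t^{t+T}k\,d\tau\ge2cT . \tag{6}
$$

By (5), (6) and $2z^{\mathsf T}d\le cE+|d|^2/c$,

$$
\dot E\le-(k-c)E+|d|^2/c .
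$$

For $t_0\le s\le t$, extend $[s,t]$ to a whole number of windows. Then (6) gives $\int_s^tk\ge2c(t-s)-\gamma_0T$. Integrating the differential inequality, we obtain

$$
E(t)\le e^{\gamma_0T}\Big(e^{-c(t-t_0)}E(t_0)+\frac1c\int_{t_0}^te^{-c(t-s)}|d(s)|^2\,ds\Big).
$$

Since $d$ decays exponentially, so does $E$. Finally, $E\ge|z|^2+r|\tilde\theta|^2$ and $\Psi$ is bounded, so $\tilde\theta$ and $\tilde v=z+\Psi^{\mathsf T}\tilde\theta$ decay exponentially. ∎

**Remark 3.** The integration uses only (6). The function $k=-\lambda_{\max}(N)$, with $N$ from [1, (23)], satisfies the first two inequalities of (6) by definition. The same proof therefore covers every case in which the final integral estimate of [1] is true.

### B. Proof of Theorem 2

This part is not needed for Theorem 1 or Corollary 1.

**Reduction.** It suffices to find a piecewise continuous $T$-periodic $\Psi$ with three properties:

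- **(P1)** $\delta_j:=\lambda_{\min}\big(\int_0^T\Psi_j\Psi_j^{\mathsf T}\big)>0$ for each $j$.
- **(P2)** $\frac1T\int_0^Tq<\underline\alpha\rho$.
- **(P3)** With $d=0$ and $R$ the periodic solution of $\dot R=A(D-R)$, the period map of (4) has an eigenvalue of modulus greater than one.

These properties survive small perturbations of $\Psi$ in $L^2(0,T)$. Indeed, the periodic solution

$$
R_j(t)=\frac{\alpha_j}{1-e^{-\alpha_jT}}\int_0^Te^{-\alpha_js}(\Psi_j\Psi_j^{\mathsf T})(t-s)\,ds\succ0
$$

varies continuously in the uniform norm. Hence $q$ and the coefficients of (4) vary continuously in $L^1(0,T)$, and the period map varies continuously by Grönwall's inequality. We may therefore take $\Psi$ smooth and periodic, with $\Psi(0)=0$.

Now arrange the entries of $u$ as an $n_\theta\times n_v$ matrix, fix any $\theta$, and consider

$$
\dot v=u^{\mathsf T}\theta-v,\qquad \dot w^j=-w^j,\qquad u=\dot\Psi+\Gamma\Psi .
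$$

Assumption 1 holds because $u$ is bounded. Assumption 2 holds with $W_j=[-1,1]$ and $\Theta_j=1$. With $\bar P(0)=R(0)^{-1}$, the observer generates exactly the chosen $\Psi$ and $R$, and $d=0$. By periodicity, (P1) and (P2) give Assumption 3. By (P3), $(z,\tilde\theta)$ is unbounded for some initial error, and then so is $(\tilde v,\tilde\theta)$.

**Setting 1.** Take two blocks of size two, and let $\gamma>2$ be the common gain. Here $\dot z=-\gamma z$, so we restrict to the invariant subspace $z=0$. Then

$$
R\dot{\tilde\theta}=-\gamma\Psi\Psi^{\mathsf T}\tilde\theta,\qquad Q=AD-\gamma\Psi\Psi^{\mathsf T}.
$$

Define

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad b=\begin{pmatrix}1\\0\end{pmatrix},\quad
S_1=\frac14\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\quad S_2=\frac1{17}\begin{pmatrix}9&-2\\-2&8\end{pmatrix}.
$$

Direct multiplication shows that, for $j=1,2$,

$$
j(JS_j-S_jJ)=\alpha_j(bb^{\mathsf T}-S_j),\qquad S_j^{-1}b=\mathrm{col}(2,\alpha_j/j). \tag{7}
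$$

Start from $R(0)=S:=\mathrm{diag}\{S_1,S_2\}$. Let $L$ be a positive integer and $\tau$ a positive multiple of $2\pi$. One period consists of three phases, and $s$ denotes the time since the start of the current phase.

*Growth, of duration $L\tau$.* Take $\Psi_j=[\,e^{jJs}b\ \ 0\ \ 0\ \ 0\,]$. Then $Q\preceq AD\preceq2I$. By (7), $R_j=e^{jJs}S_je^{-jJs}$, which returns to $S_j$ at the end of the phase. The variables $y^j=e^{-jJs}\tilde\theta^j$ obey the time-invariant system

$$
\dot y^j=-jJy^j-\gamma S_j^{-1}bb^{\mathsf T}(y^1+y^2).
$$

Call its matrix $H$. By (7) and the determinant formula for a rank-one update, its characteristic polynomial is

$$
(\lambda^2+1)(\lambda^2+4)\Big(1+\gamma\frac{2\lambda+2}{\lambda^2+1}+\gamma\frac{2\lambda+1}{\lambda^2+4}\Big)
=\lambda^4+4\gamma\lambda^3+(5+3\gamma)\lambda^2+10\gamma\lambda+4+9\gamma .
$$

The first column of the Routh array is

$$
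1,\qquad 4\gamma,\qquad 3\gamma+\tfrac52,\qquad \frac{\gamma(9-6\gamma)}{3\gamma+5/2},\qquad 4+9\gamma .
$$

The fourth entry is negative and the others are positive. Hence $H$ has an eigenvalue with real part $\sigma>0$. This phase multiplies $\tilde\theta$ by $e^{L\tau H}$.

*Burst, of duration $\tau$.* Take the block-diagonal matrix $\Psi=(2e^{As}S)^{1/2}$. Then $R=e^{As}S$ and $\Psi\Psi^{\mathsf T}=D=2R$, so $\dot{\tilde\theta}=-2\gamma\tilde\theta$. Moreover,

$$
Q=2(A-\gamma I)e^{As}S\preceq-c_0e^sI,\qquad c_0:=2(\gamma-2)\lambda_{\min}(S)>0 .
$$

*Rest, of duration $\tau$.* Take $\Psi=0$. Then $q=0$, $\tilde\theta$ is constant, and $R$ returns to $S$.

The burst gives (P1). On $z=0$ the period map is $e^{-2\gamma\tau}e^{L\tau H}$, so (P3) holds once we fix $L>2\gamma/\sigma$. Finally,

$$
\int_0^Tq\le2L\tau-c_0(e^\tau-1),
$$

which is negative for large $\tau$. This gives (P2).

**Setting 2.** Take $T=1$, $R(0)=I$ and $\gamma_1=\gamma_2=\varepsilon^{-2}$, and let $\varepsilon\to0$. Put $h=0.23$ and $n=\mathrm{col}(1,1)/\sqrt2$. The value of $h$ is chosen so that

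$$
e^{1/5}-1<h<(e-1)e^{-2}. \tag{8}
$$

The outer terms are $0.2214\ldots$ and $0.2325\ldots$. Each period starts with five consecutive constant pulses, after which $\Psi=0$.

| Pulse | $\Psi$ | Duration |
|---|---|---|
| 1 | $\varepsilon n$ | $\varepsilon\pi/2$ |
| 2 | $\varepsilon^{-3}\,\mathrm{col}(1,-1)$ | $\varepsilon^6h$ |
| 3 | $\varepsilon n$ | $\varepsilon\sqrt{1+h}\,\pi/2$ |
| 4 | $\varepsilon^{-3}\,\mathrm{col}(1,0)$ | $\varepsilon^6\ell_1$ |
| 5 | $\varepsilon^{-3}\,\mathrm{col}(0,1)$ | $\varepsilon^6\ell_2$ |

We have $R_j(t)=e^{-t}\big(1+\int_0^te^s\Psi_j^2\,ds\big)$. Choose $\ell_1$, and then $\ell_2$, so that $R(1)=I$. Then $\ell_j\to e-1-h>0$ and $\delta_j\to e-1$, which gives (P1). Also $e^{-1}I\preceq R\preceq eI$.

Here $Q=D-(2\varepsilon^{-2}-\gamma_0)\Psi\Psi^{\mathsf T}$. During pulses 1–3 we have $D=\Psi_1^2I$, so $q=\Psi_1^2$. For the rest of the period $q=0$. Thus $\int_0^1q\to h$, while $\rho\to(e-1)e^{-2}$, and (8) gives (P2) for small $\varepsilon$.

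To prove (P3), we compute the limit of the period map. By (5), $\dot E\le e\,qE$. Solutions with a fixed initial value are therefore bounded on $[0,1]$, uniformly in $\varepsilon$.

*Pulses 1 and 3.* Here $R=\mu I+O(\varepsilon)$, with $\mu=1$ and $\mu=1+h$ respectively. In the time $t/\varepsilon$, system (4) reads

$$
z'=n^{\mathsf T}\tilde\theta+O(\varepsilon),\qquad \mu\tilde\theta'=-nz+O(\varepsilon).
$$

Each pulse lasts a quarter period of the limiting oscillator. With $\xi=n^{\mathsf T}\tilde\theta$, its limiting map is $(z,\xi)\mapsto(\sqrt\mu\,\xi,\,-z/\sqrt\mu)$. The component of $\tilde\theta$ orthogonal to $n$ is unchanged.

*Pulses 2, 4 and 5.* Write $\Psi=\varepsilon^{-3}p$. In the time $t/\varepsilon^6$, system (4) reads

$$
z'=O(\varepsilon),\qquad \tilde\theta'=-R^{-1}p\,\big(\varepsilon^{-2}p^{\mathsf T}\tilde\theta+\varepsilon z\big).
$$

The vector $p$ is an eigenvector of $R$, since $R$ is always diagonal and is a multiple of $I$ during pulse 2. So $\tilde\theta$ moves only along $p$. The scalar $p^{\mathsf T}\tilde\theta$ decays at a rate of at least $\varepsilon^{-2}/e$, with forcing $O(\varepsilon)$. The limiting map therefore fixes $z$ and projects $\tilde\theta$ orthogonally onto $p^\perp$.

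*Final interval.* Here $\tilde\theta$ is constant, and $z$ is multiplied by a factor tending to $e^{-1/10}$.

The period map thus converges as $\varepsilon\to0$. In the limit, pulse 1 sends $(z,\tilde\theta)=(1,0)$ to $(0,-n)$, which pulse 2 fixes. Pulse 3 sends this to $(-\sqrt{1+h},0)$, which pulses 4 and 5 fix. The limiting period map therefore has the eigenvalue $-e^{-1/10}\sqrt{1+h}$, whose modulus exceeds one by (8). By continuity of eigenvalues, (P3) holds for all small $\varepsilon$. ∎
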